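# Modular Belief Change in Answer Set Programming: Operators and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

---

We study the revision and merging of logic programs in the SE-model framework of Delgrande, Schaub, Tompits, and Woltran. In place of their distances between SE models, we condition each program on a cheapest set of literals.

For revision, this gives two operators that satisfy all AGM postulates and are *modular*: they introduce no atoms, and they revise independent parts of a program independently. The first treats atoms symmetrically, and its entailment problem is $\Theta_2^P$-complete. The second deletes rules and literals from the old program and adds the new one. Its result is therefore no larger than its input, and is normal or disjunctive whenever the input is. Its entailment problem is $\Delta_2^P$-complete.

We prove matching lower bounds for every modular AGM operator over an unbounded supply of atoms. Entailment is always $\Theta_2^P$-hard. Suppose that, up to strong equivalence, results have polynomial size, or normal inputs give disjunctive results. Then the operator is not symmetric, and entailment is $\Delta_2^P$-hard under reductions with polynomial advice.

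For generalised programs, the construction also yields merging operators satisfying all arbitration postulates and all integrity-constraint (IC) postulates, respectively. Over a fixed finite alphabet, consider a class of programs that contains facts and constraints and is closed under union and conditioning. We show that it admits an operator satisfying all IC postulates exactly if it can express choice rules.

---

## 1. INTRODUCTION

In *answer set programming* (ASP) [Gelfond and Lifschitz 1988], knowledge is written as a logic program. Such a program may have to absorb information that contradicts it, or be combined with programs from other sources. For classical logic, the accepted standards for these tasks are the AGM postulates for revision [Alchourrón et al. 1985; Katsuno and Mendelzon 1991], the arbitration postulates [Liberatore and Schaerf 1998], and the IC merging postulates [Konieczny and Pino Pérez 2002].

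Delgrande et al. [2009; 2013b] carried all three sets over to ASP by means of *SE models* [Turner 2003]. Their main theorems show that operators based on distances between SE models satisfy most of the postulates. The theorems for their set-containment operators leave out one revision postulate, one arbitration postulate, and two IC postulates, and entailment for these operators is $\Pi_2^P$-complete.

For revision, operators satisfying the full set of postulates are by now well understood [Delgrande et al. 2013a; Schwind and Inoue 2016]. The postulates, however, allow an operator to discard rules that have nothing to do with the conflict. They also allow it to return a huge program, or one that needs a richer syntax than the input. We ask whether these defects can be avoided together, and at what cost.

Our operators *condition* a program, that is, they evaluate some of its atoms to constants until the conflict disappears. We obtain three results.

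(1) There is a modular revision operator that satisfies all AGM postulates, never increases the total size of the programs, and preserves normal, disjunctive, positive, and Horn programs. It breaks ties by an ordering of the atoms. A second modular AGM operator needs no such ordering (Theorem 1).

(2) No modular AGM operator has entailment below $\Theta_2^P$. Polynomial-size results, or preservation of normal or disjunctive programs, force a modular AGM operator to be asymmetric and to have $\Delta_2^P$-hard entailment, the latter under reductions with advice (Theorem 2). Our two operators meet these bounds (Theorem 3).

(3) On generalised programs, all arbitration postulates and all IC postulates can be satisfied with entailment in $\Theta_2^P$ (Theorems 4, 5, and 7). Within normal or disjunctive programs the IC postulates are inconsistent. For a fixed finite alphabet, we determine which of them can be kept along with the four basic ones (Theorem 6).

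Section 2 gives background and earlier work. Section 3 treats revision and Section 4 merging, after which we conclude with a discussion. Proofs are collected in the appendix.

## 2. BACKGROUND AND FORMAL PRELIMINARIES

### 2.1 Answer Set Programming

Atoms are taken from an infinite list $p_1,p_2,\dots$. A *literal* is an atom $a$ or its default negation ${\sim}a$, and these two are *complements* of each other. A *rule* $H\leftarrow B$ consists of finite sets of literals, a head $H$ read disjunctively and a body $B$ read conjunctively. A (*generalised*) *program* is a finite set of rules.

A rule is *disjunctive* if its head contains only atoms, and *normal* if moreover $|H|\le1$. A program is disjunctive or normal if all its rules are. A *constraint* has an empty head, written $\bot$. A *fact* has the form $a\leftarrow$, and a *choice rule* the form $a;{\sim}a\leftarrow$. The atoms of $P$ form the set $var(P)$. The *size* $\|P\|$ is the number of rules plus the number of literal occurrences.

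Let $\mathcal A$ be a finite alphabet containing the atoms under consideration. We write $Mod(P)$ for the set of classical models $Y\subseteq\mathcal A$ of $P$. An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$. It evaluates literals in two worlds: $a$ is true *here* if $a\in X$ and true *there* if $a\in Y$, while ${\sim}a$ is true in either world if $a\notin Y$. The pair is an *SE model* of $P$ if, in both worlds, each rule has a true head literal or a false body literal. This restates the usual condition that $Y\models P$ and $X\models P^Y$.

The set of SE models is $SE(P)$, and $P$ is *satisfiable* if this set is nonempty. We write $P\models_sQ$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_sQ$ (*strong equivalence*) for $SE(P)=SE(Q)$. These relations do not depend on $\mathcal A$. We use the following standard facts.

- **(F1)** $SE(P\cup Q)=SE(P)\cap SE(Q)$. Thus union serves as expansion.
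- **(F2)** $(Y,Y)\in SE(P)$ iff $Y\in Mod(P)$. A set $\mathcal S$ of SE interpretations equals $SE(P)$ for some $P$ over $\mathcal A$ iff $(X,Y)\in\mathcal S$ implies $(Y,Y)\in\mathcal S$ [Cabalar and Ferraris 2007].
- **(F3)** If $P$ is disjunctive, $(X,Y),(Z,Z)\in SE(P)$, and $Y\subseteq Z$, then $(X,Z)\in SE(P)$.
- **(F4)** If $Q$ consists of constraints, then $(X,Y)\in SE(Q)$ iff $Y\in Mod(Q)$.

By (F2), there is a program $P\sqcup Q$ over $var(P\cup Q)$ with SE models $SE(P)\cup SE(Q)$. For a set $M$ of interpretations, $con(M)$ consists of the constraints $\bot\leftarrow Y,{\sim}(\mathcal A\setminus Y)$ for $Y\notin M$. Its set of classical models is $M$.

### 2.2 Belief Change

2.2.1 *Belief Revision.* An *AGM operator* maps programs $P,Q$ to a program $P*Q$ and satisfies the following postulates [Delgrande et al. 2009].

- (RA1) $P*Q\models_sQ$.
- (RA2) If $P\cup Q$ is satisfiable, then $P*Q\equiv_sP\cup Q$.
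- (RA3) If $Q$ is satisfiable, so is $P*Q$.
- (RA4) If $P\equiv_sP'$ and $Q\equiv_sQ'$, then $P*Q\equiv_sP'*Q'$.
- (RA5) $(P*Q)\cup R\models_sP*(Q\cup R)$.
- (RA6) If $(P*Q)\cup R$ is satisfiable, then $P*(Q\cup R)\models_s(P*Q)\cup R$.

We consider four further properties.

DEFINITION 1. *A revision operator $*$ is* modular *if*

- (M1) $var(P*Q)\subseteq var(P\cup Q)$, *and*
- (M2) $(P_1\cup P_2)*(Q_1\cup Q_2)\equiv_s(P_1*Q_1)\cup(P_2*Q_2)$ *whenever $P_1,P_2$ are satisfiable and $P_1\cup Q_1$ shares no atom with $P_2\cup Q_2$.*

*It is* symmetric *if $\pi(P)*\pi(Q)\equiv_s\pi(P*Q)$ for every permutation $\pi$ of the atoms. It is* closed *if, for normal $P,Q$, the result $P*Q$ is strongly equivalent to a disjunctive program. It is* compact *if, for normal $P,Q$, the result is strongly equivalent to a program of size polynomial in $\|P\|+\|Q\|$.*

The case $Q_2=\emptyset$ of (M2) corresponds to the relevance axiom of Parikh [1999], so (M2) is a two-sided form of that axiom. Every operator that preserves normal programs, or preserves disjunctive programs, is closed.

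2.2.2 *Belief Merging.* The postulates for an arbitration operator $\diamond$ read as follows.

- (LS1) $P\diamond Q\equiv_sQ\diamond P$.
- (LS2) $P\cup Q\models_sP\diamond Q$.
- (LS3) If $P\cup Q$ is satisfiable, then $P\diamond Q\models_sP\cup Q$.
- (LS4) $P\diamond Q$ is unsatisfiable iff both $P$ and $Q$ are.
- (LS5) If $P\equiv_sP'$ and $Q\equiv_sQ'$, then $P\diamond Q\equiv_sP'\diamond Q'$.
- (LS6) $P\diamond(Q_1\sqcup Q_2)$ is strongly equivalent to $P\diamond Q_1$, to $P\diamond Q_2$, or to $(P\diamond Q_1)\sqcup(P\diamond Q_2)$.
- (LS7) $P\diamond Q\models_sP\sqcup Q$.
- (LS8) If $P$ is satisfiable, so is $P\cup(P\diamond Q)$.

A *profile* is a nonempty sequence $\Psi=\langle P_1,\dots,P_n\rangle$ of satisfiable programs. We write $\bigcup\Psi$ for the union of its members and $\circ$ for concatenation. Profiles are *equivalent* if they agree up to order and strong equivalence. A merging operator maps $\Psi$ and a program $C$ to a program $\Delta_C(\Psi)$. The IC postulates are:

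- (IC0) $\Delta_C(\Psi)\models_sC$.
- (IC1) If $C$ is satisfiable, so is $\Delta_C(\Psi)$.
- (IC2) If $C\cup\bigcup\Psi$ is satisfiable, it is strongly equivalent to $\Delta_C(\Psi)$.
- (IC3) If $\Psi,\Psi'$ are equivalent and $C\equiv_sC'$, then $\Delta_C(\Psi)\equiv_s\Delta_{C'}(\Psi')$.
- (IC4) If $P_1\models_sC$, $P_2\models_sC$, and $\Delta_C(\langle P_1,P_2\rangle)\cup P_1$ is satisfiable, so is $\Delta_C(\langle P_1,P_2\rangle)\cup P_2$.
- (IC5) $\Delta_C(\Psi)\cup\Delta_C(\Psi')\models_s\Delta_C(\Psi\circ\Psi')$.
- (IC6) If the left side of (IC5) is satisfiable, the converse entailment holds.
- (IC7) $\Delta_C(\Psi)\cup D\models_s\Delta_{C\cup D}(\Psi)$.
- (IC8) If the left side of (IC7) is satisfiable, the converse entailment holds.

### 2.3 Belief Change in Logic Programming

Theorems 2, 9, and 10 of Delgrande et al. [2009] establish versions of the above postulates, except for (RA6), (LS6), (IC6), and (IC8). Their Theorem 5 asserts (RA1)–(RA6) for a cardinality-based operator $*_c$, but (RA6) fails under the definition given in that version. Take $P=\{\bot\leftarrow p,\ \bot\leftarrow q\}$, $Q=\{\bot\leftarrow{\sim}p,\ \bot\leftarrow{\sim}q\}$, and $R=\{p\leftarrow\}$. Then $(P*_cQ)\cup R$ has the single SE model $(pq,pq)$, whereas $P*_c(Q\cup R)$ also has $(p,pq)$. The formulation that Schwind and Inoue [2016] attribute to the journal version [Delgrande et al. 2013b] does satisfy all six postulates.

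None of these distance-based revision operators is modular. If $\{\bot\leftarrow p\}$ is revised by $\{\bot\leftarrow{\sim}p\}$ over the alphabet $\{p,q\}$, each of them retains $(p,p)$ and excludes $(p,pq)$. The result thus constrains an atom that occurs in neither program.

Delgrande et al. [2013a] and Schwind and Inoue [2016] give representation theorems for AGM operators, including operators on normal and disjunctive programs. The latter authors also describe the *drastic* AGM operator, which returns $P\cup Q$ if this is satisfiable and $Q$ otherwise. Binnewies et al. [2018] revise by selecting rules of $P$, which gives small results that depend on the syntax of $P$. Merging within fragments of classical logic is studied by Creignou et al. [2016] and Haret et al. [2017]. We know of no earlier SE-model operator shown to satisfy all arbitration postulates or all IC postulates.

Our construction draws on ideas from classical logic. Conditioning is a standard operation there [Darwiche and Marquis 2002]. Restoring consistency by freeing a few atoms underlies the work of Dalal [1988], Lang and Marquis [2010], and Delgrande and Schaub [2003], whose choice revision also has small results. Peppas and Williams [2018] refine Dalal's operator by an ordering of the atoms. Complexity and size bounds for particular classical operators are due to Eiter and Gottlob [1992] and Cadoli et al. [1999], and Nebel [1996] observes that the basic postulates already imply NP- and coNP-hardness. Our lower bounds, like Nebel's, are derived from postulates alone.

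## 3. BELIEF CHANGE IN ASP BASED ON CONDITIONING

### 3.1 Conditioning Logic Programs

A *term* is a finite set of literals without a complementary pair.

DEFINITION 2. *Let $\sigma$ be a term. The program $P|\sigma$ is obtained from $P$ in two steps. First, delete each rule that has a member of $\sigma$ in its head or the complement of a member of $\sigma$ in its body. Second, delete from the other rules all literals whose atom occurs in $\sigma$.*

By a *class* we mean a set of programs closed under union and conditioning. The normal, disjunctive, positive (negation-free), and Horn (positive normal) programs are examples.

A *weighting* $w$ gives a positive real $w(P,\ell)$ for each satisfiable program $P$ and literal $\ell$, and agrees on strongly equivalent programs. We put $w(P,\sigma)=\sum_{\ell\in\sigma}w(P,\ell)$.

DEFINITION 3. *A* repair *of $\Psi=\langle P_1,\dots,P_n\rangle$ under $C$ is a tuple $(\sigma_1,\dots,\sigma_n)$ of terms whose* outcome
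$$C\cup P_1|\sigma_1\cup\dots\cup P_n|\sigma_n$$
*is satisfiable. Its* cost *is $\sum_iw(P_i,\sigma_i)$, and it is* optimal *if its cost is least. If $C$ is satisfiable, then $\Delta^w_C(\Psi)$ is the combination by $\sqcup$ of the outcomes of all optimal repairs; for a single optimal repair, it is that outcome itself. Otherwise $\Delta^w_C(\Psi)=C$.*

If $C$ is satisfiable, then repairs exist, since each $\sigma_i$ may describe a model of $P_i$. Literals outside $var(P_i)$ only add to the cost of $\sigma_i$. Hence optimal repairs exist, and there are finitely many.

We use two weightings. Enumerate the literals by $\ell_{2k-1}=p_k$ and $\ell_{2k}={\sim}p_k$. The *uniform* and the *tie-breaking* weighting are
$$u(P,\ell_j)=1\qquad\text{and}\qquad t(P,\ell_j)=c_P\,(1+2^{-j}).$$
Here the $c_P$ are positive reals, one for each strong equivalence class, that are linearly independent over the rationals. Logarithms of distinct primes will do. These factors play no role for profiles of length one.

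### 3.2 Revising Logic Programs

DEFINITION 4. *Let $P*_wQ=\Delta^w_Q(\langle P\rangle)$ if $P$ is satisfiable, and $P*_wQ=Q$ otherwise.*

For illustration, let $P=\{p\leftarrow,\ q\leftarrow,\ r\leftarrow{\sim}s\}$ and $Q=\{\bot\leftarrow p,q\}$. The optimal repairs under $u$ are $\{p\}$ and $\{q\}$. If $p$ precedes $q$ in the list of atoms, only $\{q\}$ is optimal under $t$. Thus
$$P*_uQ\equiv_sQ\cup\{p;q\leftarrow,\ \ r\leftarrow{\sim}s\},\qquad P*_tQ=Q\cup\{p\leftarrow,\ \ r\leftarrow{\sim}s\}.$$

THEOREM 1. *Both $*_u$ and $*_t$ are modular AGM operators. In addition:*

*(1) $*_u$ is symmetric. For satisfiable $P$, the classical models of $P*_uQ$ are the models of $Q$ at least Hamming distance from $Mod(P)$.*

*(2) $P*_tQ$ is either $Q$ or $Q\cup P|\sigma$ for a single term $\sigma$. Hence $\|P*_tQ\|\le\|P\|+\|Q\|$, and every class containing $P$ and $Q$ contains $P*_tQ$.*

*(3) $P*_tQ\models_sP*_uQ$.*

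So $*_u$ extends Dalal's operator, and $*_t$ refines it. Although $*_t$ edits the text of $P$, its result is independent of syntax up to strong equivalence. After any sequence of revisions with $*_t$, the program is no larger than all inputs together.

### 3.3 Complexity of Revision

The *entailment problem* of $*$ asks whether $P*Q\models_sR$ holds for given $P,Q,R$. Recall that $\Delta_2^P$ is polynomial time with an NP oracle, and that $\Theta_2^P$ allows only logarithmically many oracle calls. A *reduction with advice* is a polynomial-time many-one reduction that may use a polynomially long string depending only on the input length.

The next theorem applies to every modular AGM operator, whether or not it is computable or defined by a distance. It suffices that the operator is defined, and has the assumed properties, on normal programs.

THEOREM 2. *Let $*$ be a modular AGM operator.*

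*(1) Its entailment problem is $\Theta_2^P$-hard.*

*(2) At least one of the following holds.*

- *(a) Its entailment problem is $\Delta_2^P$-hard under reductions with advice.*
- *(b) It is not closed, and for infinitely many $m$ there are normal programs $P,Q$ of size $O(m^5)$ such that every program strongly equivalent to $P*Q$ has at least $2^m$ rules.*

*(3) If $*$ is symmetric, then (b) holds, for every $m\ge1$ and with programs of size $O(m^2)$.*

In particular, a modular AGM operator that is closed or compact satisfies (a) and is not symmetric. This settles which properties of Definition 1 an AGM operator can have together. The maximal combinations are the following three.

| Operator | modular | symmetric | closed | compact |
|---|---|---|---|---|
| $*_u$ | yes | yes | no | no |
| $*_t$ | yes | no | yes | yes |
| drastic | no | yes | yes | yes |

Both complexity bounds are attained.

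THEOREM 3. *Under ordinary polynomial-time many-one reductions, entailment is $\Theta_2^P$-complete for $*_u$ and $\Delta_2^P$-complete for $*_t$. The program $P*_tQ$ can be computed in polynomial time with an NP oracle.*

## 4. MERGING LOGIC PROGRAMS

### 4.1 Arbitration Merging

As in Liberatore and Schaerf [1998], we obtain arbitration by revising in both directions.

THEOREM 4. *The operator $P\diamond Q=(P*_uQ)\sqcup(Q*_uP)$ on generalised programs satisfies (LS1)–(LS8).*

### 4.2 Basic Merging

Consider $\Psi=\langle\{p\leftarrow,\ q\leftarrow\},\{\bot\leftarrow p,\ r\leftarrow\}\rangle$ and $C=\emptyset$. The optimal repairs under $u$ are $(\{p\},\emptyset)$ and $(\emptyset,\{{\sim}p\})$. Therefore
$$\Delta^u_\emptyset(\Psi)\equiv_s\{p;{\sim}p\leftarrow,\ \ q\leftarrow,\ \ r\leftarrow\}.$$

THEOREM 5.

*(1) On generalised programs, $\Delta^u$ satisfies (IC0)–(IC8).*

*(2) $\Delta^t$ satisfies (IC0)–(IC3) and (IC5)–(IC8). Its result has size at most $\|C\|+\sum_i\|P_i\|$ and belongs to every class containing $C,P_1,\dots,P_n$.*

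The choice rule in the example is forced by the postulates. Say that an operator *on* a class $\mathcal K$ takes its arguments from $\mathcal K$ and returns programs in $\mathcal K$.

THEOREM 6. *Let all programs be over a fixed nonempty finite alphabet $\mathcal A$.*

*(1) Let $\mathcal K$ be a class containing all sets of facts and constraints. Some operator on $\mathcal K$ satisfies (IC0)–(IC8) iff, for every $p\in\mathcal A$, the class contains a program strongly equivalent to $\{p;{\sim}p\leftarrow\}$.*

*(2) Let $\mathcal K$ be the class of normal or of disjunctive programs, and let $\Gamma\subseteq\{\mathrm{IC4},\dots,\mathrm{IC8}\}$. Some operator on $\mathcal K$ satisfies (IC0)–(IC3) and $\Gamma$ iff $\Gamma$ includes neither $\{\mathrm{IC4},\mathrm{IC5},\mathrm{IC6}\}$ nor $\{\mathrm{IC4},\mathrm{IC6},\mathrm{IC7}\}$.*

Thus (IC4) cannot be added to Theorem 5(2), for this or any other operator.

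### 4.3 Complexity Analysis

THEOREM 7. *Deciding $\Delta^u_C(\Psi)\models_sR$ is $\Theta_2^P$-complete. For the operator of Theorem 4, deciding $P\diamond Q\models_sR$ is in $\Theta_2^P$.*

## 5. DISCUSSION

Conditioning gives operators for generalised programs that satisfy each of the three sets of postulates in full. With tie-breaking, it gives a modular AGM operator whose results are small and stay in the class of the input. Theorem 2 shows that the price paid by this operator, in symmetry and in complexity, is paid by every modular AGM operator with either advantage.

Some limits should be noted. As in the framework we build on, satisfiability means having an SE model, and a result need not have an answer set. Being independent of syntax, our operators are also open to the criticism that Slota and Leite [2014] direct at semantic approaches. The size bounds concern strong equivalence and do not cover encodings with hidden auxiliary atoms. We make no complexity claim for $\Delta^t$ on profiles of length two or more. Finally, we leave open whether the advice in Theorem 2 can be removed, and whether the one-sided form of (M2) suffices for that theorem.

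## A. APPENDIX

### A.1 Proof of Theorem 1

We begin with three lemmas, which also serve for merging. An instance of a postulate involves finitely many atoms, so we fix a finite alphabet $\mathcal A$ containing them. For a term $\sigma$ over $\mathcal A$, let $Y[\sigma]$ be $Y$ with the atoms $a\in\sigma$ added and the atoms $a$ with ${\sim}a\in\sigma$ removed.

LEMMA 1. *$(X,Y)\in SE(P|\sigma)$ iff $(X[\sigma],Y[\sigma])\in SE(P)$.*

PROOF. In both worlds of $(X[\sigma],Y[\sigma])$, the members of $\sigma$ are true and their complements are false. All other literals have the same values as in $(X,Y)$. So the rules deleted in Definition 2 are satisfied, and the other rules lose only false head literals and true body literals. □

Given a weighting $w$, put
$$d(P,Y)=\min\{w(P,\sigma)\mid Y\models P|\sigma\},\qquad d_\Psi(Y)=\sum_id(P_i,Y).$$
Let $Min(C,\Psi)$ be the set of models of $C$ that minimise $d_\Psi$. Note that $d(P,Y)=0$ iff $Y\models P$. By Lemma 1, $d$ agrees on strongly equivalent programs, and for $w=u$ it is the Hamming distance from $Y$ to $Mod(P)$.

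A *filter* assigns to each profile $\Psi$ a set $G_\Psi$ of SE interpretations such that:

- $G_\Psi$ contains every pair $(Y,Y)$;
- if $Y\models\bigcup\Psi$, then $(X,Y)\in G_\Psi$ iff $(X,Y)\in SE(\bigcup\Psi)$;
- equivalent profiles are assigned the same set.

This separation of an ordering of classical models from a filter follows the treatment of revision by Schwind and Inoue [2016].

LEMMA 2. *Let $G$ be a filter, and define $\Delta$ by*
$$SE(\Delta_C(\Psi))=\{(X,Y)\in SE(C)\cap G_\Psi\mid Y\in Min(C,\Psi)\}.\tag{1}$$
*Then $Mod(\Delta_C(\Psi))=Min(C,\Psi)$, and $\Delta$ satisfies (IC0)–(IC3), (IC7), and (IC8). It satisfies (IC4) if $w=u$. It satisfies (IC5) if $G_\Psi\cap G_{\Psi'}\subseteq G_{\Psi\circ\Psi'}$ always holds, and (IC6) if the reverse inclusion always holds.*

PROOF. Since $G_\Psi$ contains all pairs $(Y,Y)$, (F2) shows that (1) defines a program with the stated classical models. Postulates (IC0), (IC1), and (IC3) are immediate. If $C\cup\bigcup\Psi$ is satisfiable, its models form $Min(C,\Psi)$, and the second filter condition gives (IC2).

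For (IC7) and (IC8), we may assume that $\Delta_C(\Psi)\cup D$ is satisfiable. Then $Min(C,\Psi)$ meets $Mod(D)$, so $Min(C\cup D,\Psi)=Min(C,\Psi)\cap Mod(D)$. Both postulates follow from (1).

For (IC5) and (IC6), we may assume that $Min(C,\Psi)$ meets $Min(C,\Psi')$. As $d_{\Psi\circ\Psi'}=d_\Psi+d_{\Psi'}$, their intersection is $Min(C,\Psi\circ\Psi')$. The claims follow from (1).

For (IC4), let $w=u$ and $\Psi=\langle P_1,P_2\rangle$, and let $Y\in Min(C,\Psi)$ be a model of $P_1$. Choose a model $Z$ of $P_2$ nearest to $Y$. Then $Z\models C$ and
$$d_\Psi(Z)=d(P_1,Z)\le|Y\ominus Z|=d_\Psi(Y),$$
where $\ominus$ is symmetric difference. Hence $Z\in Min(C,\Psi)$. □

LEMMA 3. *For every weighting $w$, the operator $\Delta^w$ has the form (1) for a filter with $G_{\Psi\circ\Psi'}=G_\Psi\cap G_{\Psi'}$. Moreover, if $Y$ is a model of the outcome of an optimal repair $(\sigma_1,\dots,\sigma_n)$, then $w(P_i,\sigma_i)=d(P_i,Y)$ for all $i$.*

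PROOF. Let $G_\Psi$ consist of those $(X,Y)$ for which, for every $i$, some term $\sigma_i$ has $w(P_i,\sigma_i)=d(P_i,Y)$ and $(X,Y)\in SE(P_i|\sigma_i)$. This contains all $(Y,Y)$. If $Y\models P_i$, the only candidate is $\sigma_i=\emptyset$. With Lemma 1 it follows that $G$ is a filter, and the intersection property is clear.

If $C$ is unsatisfiable, both sides of (1) are empty. Otherwise the optimal cost is $\delta=\min\{d_\Psi(Y)\mid Y\models C\}$. Let $(X,Y)$ be an SE model of the outcome of an optimal repair. Then $d(P_i,Y)\le w(P_i,\sigma_i)$ for all $i$, and
$$\delta\le\sum_id(P_i,Y)\le\sum_iw(P_i,\sigma_i)=\delta.$$
So equality holds in each summand, and $(X,Y)$ lies in the right side of (1). Conversely, let $(X,Y)$ lie in the right side. The terms witnessing $(X,Y)\in G_\Psi$ form a repair of cost $\delta$ whose outcome has $(X,Y)$ as an SE model. □

We turn to the theorem. For satisfiable $P$, postulates (RA1)–(RA6) are (IC0), (IC2), (IC1), (IC3), (IC7), and (IC8) for the profile $\langle P\rangle$. They hold by Lemmas 2 and 3. For unsatisfiable $P$ they are trivial.

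Condition (M1) holds by construction. In (M2), both sides are unsatisfiable if $Q_1$ or $Q_2$ is. Otherwise, write a term over $var(P_1\cup P_2)$ as $\sigma=\sigma_1\cup\sigma_2$ with $\sigma_i$ over $var(P_i)$. Its outcome is
$$(Q_1\cup P_1|\sigma_1)\cup(Q_2\cup P_2|\sigma_2),$$
which is satisfiable iff both parts are. Once the irrelevant factors $c_P$ are dropped, the cost of $\sigma$ is the sum of the costs of $\sigma_1$ and $\sigma_2$. Hence $\sigma$ is optimal iff both $\sigma_1$ and $\sigma_2$ are. Now (M2) follows by distributing intersection over union.

For part (1), symmetry is clear from the definition, and Lemmas 2 and 3 give the classical models. Parts (2) and (3) are trivial if $P$ or $Q$ is unsatisfiable. Otherwise note that $t(P,\sigma)=c_P\,\tau(\sigma)$, where
$$\tau(\sigma)=|\sigma|+\sum_{\ell_j\in\sigma}2^{-j}.$$
The integer part of $\tau(\sigma)$ is $|\sigma|$, and its fractional part determines $\sigma$. So the optimal repair under $t$ is unique, and it is also optimal under $u$. □

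### A.2 Proof of Theorem 2

We first extract from $*$ an ordering of finite sets. We then show that any such ordering contains, within a polynomial range, either many ties or a long lexicographic pattern. Ties give (b), and the lexicographic pattern gives (a).

Put $a_i=p_{2i-1}$ and $b_i=p_{2i}$. For a finite set $I$ of positive integers, define
$$L_I=\{a_i\leftarrow b_i,\ b_i\leftarrow a_i\mid i\in I\},\qquad \mathcal A_I=var(L_I),\qquad Y_I=\{a_i\mid i\in I\}.$$
Call $Y$ *$I$-regular* if $b_i\in Y$ implies $a_i\in Y$ for all $i\in I$. Let $v_I(Y)=\{i\in I\mid a_i\in Y,\ b_i\notin Y\}$.

LEMMA 4. *There is a total preorder $\preceq$ on the finite sets of positive integers such that:*

*(i) if $U$ is disjoint from $S\cup T$, then $S\preceq T$ iff $S\cup U\preceq T\cup U$;*

*(ii) $\emptyset\prec S$ for nonempty $S$;*

*(iii) if $Q$ is a set of constraints whose models are all $I$-regular, then $Mod(L_I*Q)$ consists of the models $Y$ of $Q$ with $\preceq$-least $v_I(Y)$.*

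PROOF. By (M1), (RA1), and (RA3), we have:

(†) If $P,Q$ are over an alphabet on which $Q$ has exactly one model, then $P*Q$ and $Q$ have the same classical models, also over any larger alphabet.

Fix $I$ and a finite $\mathcal A\supseteq\mathcal A_I$. We start with the argument of Katsuno and Mendelzon [1991]. Let $\gamma(M)=Mod(L_I*con(M))$. For nonempty $M$, this is a nonempty subset of $M$. By (RA4)–(RA6), $\gamma(M')=\gamma(M)\cap M'$ whenever $M'\subseteq M$ meets $\gamma(M)$.

Rank the interpretations by giving rank 0 to $\gamma(2^{\mathcal A})$, rank 1 to $\gamma$ of the remainder, and so on. Then $\gamma(M)$ is the set of members of $M$ of least rank. By (F4) and (RA4), $Mod(L_I*Q)$ is the set of models of $Q$ of least rank, for every set $Q$ of constraints over $\mathcal A$.

Next, let $Y$ be $I$-regular with $v_I(Y)=S$, and let $E=\{\bot\leftarrow{\sim}a_i,\ \bot\leftarrow b_i\mid i\in S\}$. By (M2) and (RA2),
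$$L_I*E\equiv_s(L_S*E)\cup L_{I\setminus S}.$$
By (†), both $Y$ and $Y_S$ are models of this program. Hence they have the same rank.

Now let $S,T\subseteq I$ and $J=S\ominus T$. Let $Q_1=con(\{Y_{S\setminus T},Y_{T\setminus S}\})$, formed over $\mathcal A_J$, and $Q_2=con(\{Y_{S\cap T}\})$, formed over $\mathcal A\setminus\mathcal A_J$. The models of $Q_1\cup Q_2$ are $Y_S$ and $Y_T$. By (M2),
$$L_I*(Q_1\cup Q_2)\equiv_s(L_J*Q_1)\cup(L_{I\setminus J}*Q_2).$$
Apply (†) to the second part and (M1) to the first. It follows that the rank of $Y_S$ is at most that of $Y_T$ iff $Y_{S\setminus T}\models L_J*Q_1$.

Define $S\preceq T$ by this last condition. It depends only on $S\setminus T$ and $T\setminus S$, and not on $I$ or $\mathcal A$, which gives (i). Any three finite sets lie in a common $I$, where $\preceq$ compares ranks, so $\preceq$ is a total preorder. Property (iii) follows from the equality of ranks shown above. Finally, for nonempty $S\subseteq I$, (RA2) gives $\gamma(\{Y_\emptyset,Y_S\})=\{Y_\emptyset\}$, which is (ii). □

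Write $S\simeq T$ if $S\preceq T\preceq S$. We identify $x\in\{0,1\}^m$ with the number $\sum_sx_s2^{s-1}$.

The next lemma is related to the lexicographic Ramsey theorems of Fishburn and Graham [1993] and Bucić et al. [2019], whose bounds are too large for our purpose. Property (i) allows a polynomial bound. We use the sunflower lemma [Erdős and Rado 1960]: among more than $m!(r-1)^m$ distinct sets of size $m$, there are $r$ whose pairwise intersections all coincide.

LEMMA 5. *Let $\preceq$ be a total preorder satisfying (i). For $m\ge1$, $r\ge2$, and $N=4m^3r$, at least one of the following holds.*

(Tie) *There are $r$ pairwise disjoint nonempty subsets of $\{1,\dots,N\}$ that are all equivalent under $\simeq$.*

(Lex) *There are pairwise disjoint $B_1,\dots,B_m\subseteq\{1,\dots,N\}$ and sets $S_s^0,S_s^1\subseteq B_s$ such that $S(x)=\bigcup_sS_s^{x_s}$ satisfies $S(x)\prec S(y)$ whenever $x<y$.*

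PROOF. Divide $\{1,\dots,N\}$ into $2m$ blocks of size $k=2m^2r$.

Suppose that the subsets of some block fall into at most $2^m$ equivalence classes. The block has $\binom km\ge(2mr)^m$ subsets of size $m$. So one class contains at least $(mr)^m>m!(r-1)^m$ of them. Take $r$ of these as in the sunflower lemma and remove their common intersection. The remaining sets are disjoint and nonempty, and they are equivalent by (i). This is (Tie).

Otherwise, choose in each block a chain $T_0\prec T_1\prec\dots\prec T_{2^m}$ of subsets. A *step of level $s$* is a pair $e=(e^0,e^1)$ of the form $(T_{h2^{s-1}},T_{(h+1)2^{s-1}})$ from one of these chains. For steps in different blocks, define
$$e<f\quad\text{iff}\quad e^1\cup f^0\prec e^0\cup f^1.$$
This relation is asymmetric. It is also transitive on steps from three distinct blocks. Indeed, by (i), $e<f<g$ gives
$$e^1\cup f^0\cup g^0\prec e^0\cup f^1\cup g^0\prec e^0\cup f^0\cup g^1,$$
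and cancelling $f^0$ gives $e<g$.

*Claim.* Every nonempty set $F$ of steps has a member $e$ such that the steps $f\in F$ with $f<e$ come from at most one block.

Suppose not. Then there is an infinite sequence $f_0>f_1>\cdots$ in $F$ in which any three consecutive members lie in distinct blocks. We show by induction on $l-j$ that $f_l<f_j$ whenever $j<l$ and the two lie in different blocks. The case $l=j+1$ is given. If $l\ge j+2$, one of $f_j,f_{j+1},f_{j+2}$ lies outside the blocks of both $f_j$ and $f_l$. Its index is strictly between $j$ and $l$, so the induction hypothesis and transitivity apply. Since $F$ is finite, $f_j=f_l$ for some $j<l$, where necessarily $l>j+1$. Then $f_j=f_l<f_{j+1}<f_j$, contradicting asymmetry. This proves the claim.

We now choose steps $e_1,\dots,e_m$ in rounds. In round $s$, apply the claim to all steps of level $s$ in the remaining blocks, obtaining $e_s$. Discard the block of $e_s$, and also the exceptional block if there is one. As there are $2m$ blocks, all rounds can be carried out. For every step $f$ of level $s$ in a block that survives round $s$, we have $f\not<e_s$, that is,
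$$e_s^1\cup f^0\preceq e_s^0\cup f^1.\tag{2}$$

For $c\in\{0,1\}$, let $D_s^c=e_1^c\cup\dots\cup e_{s-1}^c$. We prove by induction that
$$D_s^1\cup e_s^0\prec D_s^0\cup e_s^1.\tag{3}$$
For $s=1$, this says $e_1^0\prec e_1^1$. For the inductive step, write $e_{s+1}=(T,T'')$, where $(T,T')$ and $(T',T'')$ are steps of level $s$. Using (2), (3), and (2) again, each together with (i), we get
$$D_s^1\cup e_s^1\cup T\ \preceq\ D_s^1\cup e_s^0\cup T'\ \prec\ D_s^0\cup e_s^1\cup T'\ \preceq\ D_s^0\cup e_s^0\cup T''.$$
This is (3) for $s+1$.

Let $B_s$ be the block of $e_s$, and put $S_s^c=e_s^c$. Given $x<y$, let $s$ be the highest position where they differ, and let $W=\bigcup_{j>s}e_j^{x_j}$. Then $x_s=0$ and $y_s=1$. Since $e_j^0\prec e_j^1$ for all $j$, (i) and (3) yield
$$S(x)\preceq D_s^1\cup e_s^0\cup W\prec D_s^0\cup e_s^1\cup W\preceq S(y).$$
So (Lex) holds. □

LEMMA 6. *Let $\preceq$ be as in Lemma 4, and suppose that (Tie) holds for $r=\binom{4m}2$ and some $N$. Then $*$ is not closed. Moreover, there are normal $P,Q$ of size $O(N)$ such that every program strongly equivalent to $P*Q$ has at least $2^m$ rules.*

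PROOF. *Closure.* Take two of the equivalent sets, $U$ and $V$, and let $I=U\cup V$. Over $\mathcal A_I$, consider $Y=Y_U$ and $Z=\mathcal A_U\cup Y_V$. Both are $I$-regular, $Y\subseteq Z$, $v_I(Y)=U$, and $v_I(Z)=V$. By (iii), both are models of $L_I*con(\{Y,Z\})$.

If $*$ were closed, then $(Y,Z)$ would be an SE model of this program by (F3). By (F4), (RA5), and (RA4), it would also be an SE model of $L_I*con(\{Z\})$.

Now $con(\{Z\})$ is strongly equivalent to $Q_1\cup Q_2$, where $Q_1$ and $Q_2$ are sets of constraints fixing the values of $Z$ on $\mathcal A_U$ and on $\mathcal A_V$, respectively. The program $L_U\cup Q_1$ is satisfiable. So (RA4), (M2), and (RA2) give $L_I*con(\{Z\})\models_sL_U$. But $(Y,Z)$ violates $b_i\leftarrow a_i$ for $i\in U$, a contradiction.

*Size.* Let $n=4m$. Name the equivalent sets $U_{jk}$, for $1\le j<k\le n$, and let $I$ be their union. By (i), exchanging one of these sets for another within a union preserves equivalence. By (i) and (ii), adding one makes a union strictly larger. Hence $\preceq$ compares unions of these sets by the number of sets involved.

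Take fresh atoms $z_1,\dots,z_n$. For each $i\in U_{jk}$, let $Q$ contain $\bot\leftarrow b_i$ and four constraints expressing that $a_i$ is true iff $z_j$ and $z_k$ have the same value. Let $P=L_I$. Both programs have size $O(N)$.

Each $z\in\{0,1\}^n$ determines a model $Y^z$ of $Q$, where any atoms outside $var(P\cup Q)$ are set to false. If $z$ has $h$ ones, then $v_I(Y^z)$ is a union of $r-h(n-h)$ of the sets $U_{jk}$. By (iii), $Y^z\models P*Q$ iff $z$ is *balanced*, meaning $h=2m$.

Let $R\equiv_sP*Q$, and consider a rule of $R$ that is violated by some $Y^z$. On the interpretations $Y^z$, each literal is constant or expresses a linear equation over $\mathrm{GF}(2)$ in one or two coordinates of $z$. So the vectors violating the rule are the solutions of a consistent system of such equations, and none of them is balanced.

The system must mention more than $2m$ coordinates, for otherwise a solution could be made balanced by changing the unmentioned ones. A maximal independent subsystem mentions the same coordinates, and so has at least $m+1$ equations. Thus the rule excludes at most $2^{3m-1}$ vectors. At least $2^{4m-1}$ vectors are unbalanced, and each must violate a rule of $R$. Hence $R$ has at least $2^m$ rules. □

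LEMMA 7. *Given sets as in (Lex) for the preorder of Lemma 4, and a Boolean formula $\varphi(x_1,\dots,x_m)$, one can compute in polynomial time normal programs $P,Q,R$ such that $P*Q\models_sR$ iff $\varphi$ is unsatisfiable or its least model is odd.*

PROOF. Let $I=\bigcup_sB_s$, $P=L_I$, and $R=\{\bot\leftarrow{\sim}x_1\}$, taking the $x_s$ to be fresh atoms. Let $Q$ contain the usual clausal encoding of $\varphi$, written as constraints with fresh atoms for subformulas. For each $s$ and $i\in B_s$, add $\bot\leftarrow b_i$ and two constraints expressing that $a_i$ is true iff $i\in S_s^{x_s}$.

The models $Y$ of $Q$ are $I$-regular and correspond to the models $x$ of $\varphi$, with $v_I(Y)=S(x)$. By (iii) and (Lex), the models of $P*Q$ are those in which $x$ is least. The claim follows by (F4). □

We now prove the three parts of the theorem.

(1) By Wagner [1987, Theorem 5.2], the following suffices for $\Theta_2^P$-hardness. Given CNF formulas $\varphi_1,\dots,\varphi_{2k}$ whose satisfiable members form an initial segment, one computes in polynomial time an instance that is positive iff this segment has odd length.

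Rename the formulas apart and take fresh atoms $y_j$. Let $P_j=\{y_j\leftarrow\}$, and let $Q_j$ express $y_j\to\varphi_j$ by one constraint per clause. Put $P=\bigcup_jP_j$ and $Q=\bigcup_jQ_j$. The program $P*Q$ is satisfiable by (RA3), and it is strongly equivalent to $\bigcup_j(P_j*Q_j)$ by (M2). In each of its models, $y_j$ is true if $\varphi_j$ is satisfiable, by (RA2), and false otherwise, by (RA1). So the segment has odd length iff $P*Q$ entails
$$\{\bot\leftarrow{\sim}y_1,\ \ \bot\leftarrow y_{2k}\}\cup\{\bot\leftarrow y_{2j},{\sim}y_{2j+1}\mid1\le j<k\}.$$

(2) For each $m$, apply Lemma 5 with $r=\binom{4m}2$, so that $N=O(m^5)$. If (Tie) holds for infinitely many $m$, Lemma 6 gives (b). Otherwise (Lex) holds for all large $m$.

It is $\Delta_2^P$-complete to decide whether a Boolean formula is satisfiable and has an odd greatest model [Krentel 1988]. Negating all variables and passing to the complement shows that the property of $\varphi$ in Lemma 7 is $\Delta_2^P$-complete too. Small formulas can be padded with unused variables in the highest positions. With the sets of (Lex) as advice, Lemma 7 gives (a).

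(3) For $S=\{i\}$ and $T=\{j\}$, the permutation exchanging $a_i$ with $a_j$ and $b_i$ with $b_j$ fixes the programs $L_J$ and $Q_1$ that define $S\preceq T$. It also exchanges $Y_S$ with $Y_T$. If $*$ is symmetric, all singletons are therefore equivalent. So (Tie) holds with $N=r=\binom{4m}2$ for every $m$, and Lemma 6 applies. □

### A.3 Proof of Theorem 3

We show membership in $\Theta_2^P$ for $\Delta^u$ in general. One oracle call tests whether $C$ is satisfiable. If it is, the optimal cost $\delta$ is an integer at most $\sum_i|var(P_i)|$, and binary search finds it with logarithmically many calls. A last call asks whether the outcome of some repair of cost $\delta$ has an SE model outside $SE(R)$. For $*_u$, one more call tests whether $P$ is satisfiable. Hardness follows from Theorems 1 and 2(1).

To compute $P*_tQ$, test $P$ and $Q$ for satisfiability. If both are satisfiable, find the least cardinality $k$ of a repair. Then go through the literals over $var(P)$ by increasing index. Reject a literal if some repair of cardinality $k$ avoids it and all literals rejected before. Since $2^{-j}$ exceeds every finite sum of distinct later powers, the literals not rejected form the optimal repair. One further call decides entailment, which is thus in $\Delta_2^P$.

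For hardness, we make (Lex) explicit. Suppose that $a_i$ is true and $b_i$ false in $Y$. A term $\sigma$ with $Y\models L_{\{i\}}|\sigma$ must contain ${\sim}a_i=\ell_{4i-2}$ or $b_i=\ell_{4i-1}$, and either suffices. By Lemmas 2 and 3, the preorder of $*_t$ therefore compares sets $S$ by $\sum_{i\in S}(1+2^{1-4i})$.

Replacing $2j$ by $2j-1$ raises this sum by $30\cdot2^{-8j}$. So (Lex) holds with $S_s^0=\{2j\}$, $S_s^1=\{2j-1\}$, and $B_s=\{2j-1,2j\}$, where $j=m+1-s$. Lemma 7 now gives a reduction without advice. □

### A.4 Proof of Theorem 4

Postulates (LS1)–(LS5), (LS7), and (LS8) follow directly from the definition and (RA1)–(RA4).

For (LS6), suppose first that $P$ is unsatisfiable. Then $P\diamond Q\equiv_sQ$ for all $Q$, and the third alternative holds. If $Q_1$ or $Q_2$ is unsatisfiable, use (LS5). So let all three programs be satisfiable.

Let $h(Q)$ be the least Hamming distance between a model of $P$ and a model of $Q$, and put
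$$W_k(Q)=\bigcup_{|\sigma|\le k}\big(SE(Q\cup P|\sigma)\cup SE(P\cup Q|\sigma)\big).$$
The optimal cost is $h(Q)$ in both directions of revision. Hence $W_k(Q)$ is empty for $k<h(Q)$ and equals $SE(P\diamond Q)$ for $k=h(Q)$. By Lemma 1,
$$W_k(Q_1\sqcup Q_2)=W_k(Q_1)\cup W_k(Q_2).$$
Take $k=h(Q_1\sqcup Q_2)=\min\{h(Q_1),h(Q_2)\}$. The three alternatives correspond to $h(Q_1)$ being less than, greater than, or equal to $h(Q_2)$. □

### A.5 Proof of Theorem 5

The postulates follow from Lemmas 2 and 3. For the remaining claims, it suffices to show that the optimal repair under $t$ is unique when $C$ is satisfiable.

Let $(\sigma_1,\dots,\sigma_n)$ be optimal. If $P_i\equiv_sP_j$, the last assertion of Lemma 3 gives $\tau(\sigma_i)=\tau(\sigma_j)$, and so $\sigma_i=\sigma_j$. The cost is therefore $\sum_Pc_P\,n_P\,\tau(\sigma_P)$. Here $P$ ranges over the strong equivalence classes occurring in $\Psi$, $n_P$ is the multiplicity of the class, and $\sigma_P$ is its common term. The numbers $\tau(\sigma_P)$ are rational and the $c_P$ are linearly independent. So the cost determines every $\tau(\sigma_P)$, and hence the repair. □

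### A.6 Proof of Theorem 6

*Necessity.* Let an operator on $\mathcal K$ satisfy (IC0)–(IC4), (IC6), and one of (IC5) and (IC7). Fix $p\in\mathcal A$, let $C=\{\bot\leftarrow q\mid q\in\mathcal A\setminus\{p\}\}$, and put
$$P_1=C\cup\{\bot\leftarrow p\},\qquad P_2=C\cup\{p\leftarrow\},\qquad P_3=C\cup\{\bot\leftarrow{\sim}p\}.$$
Their sets of SE models are $\{(\emptyset,\emptyset)\}$, $\{(p,p)\}$, and $\{(\emptyset,p),(p,p)\}$. By (IC0), (IC1), (IC3), and (IC4), both $D=\Delta_C(\langle P_1,P_2\rangle)$ and $\Delta_C(\langle P_1,P_3\rangle)$ have exactly the classical models $\emptyset$ and $\{p\}$. Suppose that $(\emptyset,p)\in SE(D)$.

Assume (IC5). By (IC2), $\Delta_C(\langle P_i\rangle)\equiv_sP_i$. So $(\emptyset,p)$ is an SE model of $\Delta_C(\langle P_1,P_2,P_3\rangle)$. But $\Delta_C(\langle P_1,P_3\rangle)\cup\Delta_C(\langle P_2\rangle)$ is satisfiable. By (IC6) and (IC3), $\Delta_C(\langle P_1,P_2,P_3\rangle)\models_sP_2$, a contradiction.

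Assume (IC7). As $C\cup P_3=P_3$, the pair $(\emptyset,p)$ is an SE model of $\Delta_{P_3}(\langle P_1,P_2\rangle)$. By (IC0) and (IC1), $\Delta_{P_3}(\langle P_1\rangle)$ has the model $\{p\}$. By (IC2), $\Delta_{P_3}(\langle P_2\rangle)\equiv_sP_2$. So (IC6) gives $\Delta_{P_3}(\langle P_1,P_2\rangle)\models_sP_2$, again a contradiction.

Thus $SE(D)=\{(\emptyset,\emptyset),(p,p)\}$. By Lemma 1, conditioning $D$ on $\{{\sim}q\mid q\in\mathcal A\setminus\{p\}\}$ gives a program in $\mathcal K$ strongly equivalent to $\{p;{\sim}p\leftarrow\}$. By (F3), no disjunctive program has this property. This proves necessity in both parts.

*Sufficiency in (1).* The two filters used below are modelled on the brave and sceptical revisions of Schwind and Inoue [2016]. Apply Lemma 2 with $w=u$ and
$$G_\Psi=SE(\textstyle\bigcup\Psi)\cup\{(Y,Y)\mid Y\subseteq\mathcal A\}.$$
Then $G_{\Psi\circ\Psi'}=G_\Psi\cap G_{\Psi'}$, so all postulates hold. If $C\cup\bigcup\Psi$ is satisfiable, it represents the result. Otherwise the result has the SE models $(Y,Y)$ with $Y\in Min(C,\Psi)$. It is then represented by $con(Min(C,\Psi))$ together with the programs in $\mathcal K$ that express the choice rules.

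*Sufficiency in (2).* The set $\Gamma$ omits (IC4), or omits (IC6), or omits both (IC5) and (IC7). In the first case, use $\Delta^t$.

In the second case, apply Lemma 2 with $w=u$ and
$$G_\Psi=SE(\textstyle\bigcup\Psi)\cup\{(X,Y)\mid X\subseteq Y,\ Y\not\models\bigcup\Psi\}.$$
Here $G_\Psi\cap G_{\Psi'}\subseteq G_{\Psi\circ\Psi'}$, so every postulate other than (IC6) holds. The result is represented by $C\cup\bigcup\Psi$ if this is satisfiable, and by $C\cup con(Min(C,\Psi))$ otherwise. Both programs are in $\mathcal K$.

In the third case, we use a closure in the manner of Creignou et al. [2016]. Let $\Delta_C(\Psi)$ be the set of all normal (respectively, disjunctive) rules over $\mathcal A$ that are entailed by $\Delta^u_C(\Psi)$ under $\models_s$. Since these rules include all entailed constraints, $\Delta_C(\Psi)$ and $\Delta^u_C(\Psi)$ have the same classical models. This gives (IC1) and (IC4), while (IC3) is clear. The program $\Delta_C(\Psi)$ is entailed by $\Delta^u_C(\Psi)$ and includes every program of $\mathcal K$ that the latter entails, which gives (IC0) and (IC2).

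Finally, the premises of (IC6) and (IC8) depend only on classical models, so they transfer to $\Delta^u$. Under the premise of (IC6), $\Delta^u_C(\Psi\circ\Psi')$ therefore entails $\Delta_C(\Psi)\cup\Delta_C(\Psi')$. Under that of (IC8), $\Delta^u_{C\cup D}(\Psi)$ entails $\Delta_C(\Psi)\cup D$. The entailed programs are in $\mathcal K$, so they are included in $\Delta_C(\Psi\circ\Psi')$ and $\Delta_{C\cup D}(\Psi)$, respectively. □

### A.7 Proof of Theorem 7

Membership for $\Delta^u$ was shown in Section A.3. The reduction for Theorem 2(1) uses a satisfiable $P$, so it gives hardness already for profiles of length one. For arbitration, $P\diamond Q\models_sR$ holds iff both $P*_uQ\models_sR$ and $Q*_uP\models_sR$ hold. □
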